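# Existence of optimal solutions for vector-valued costs: thin exceptional sets and slow growth

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the control system

$$\dot y=f(t,y,u),\qquad u\in U(t,y),\tag{0.1}$$

on subintervals $J=[a,b]$ of a compact interval $J_0$, with the state $y$ in a Euclidean space $Y$. The cost

$$I(J,y,u)=\int_J g(t,y(t),u(t))\,dt\tag{0.2}$$

takes values in a Euclidean space $X$, ordered by a closed convex cone $C$ which spans $X$ and contains no line. A member of a class $\Omega$ of solutions is *optimal* if its cost is a minimal point of $I(\Omega)$.

Olech [10] proved the existence of optimal solutions under convexity and closedness assumptions on the sets $Q(t,y)=(g,f)(t,y,U(t,y))+C$, together with a growth condition. For each $d$ interior to the polar of $C$ and each $r>0$, he required an integrable $\varphi$ with

$$\langle d,q\rangle\le\varphi(t)\qquad\text{for }q\in Q(t,y),\ |y|\le r.\tag{0.3}$$

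For a scalar Lagrangian this is a form of superlinear growth, imposed everywhere. A condition of the same kind underlies Rockafellar's theorems [12]. Cesari and Suryanarayana [5] extended the existence theory to costs in Banach spaces.

For scalar costs, superlinearity has been weakened in two ways. Cesari, La Palm and Sanchez [4], continuing work of Tonelli, allowed it to fail on a closed *slender* set; see also [3, Chapter 12]. Clarke [6], Cellina and Ferriero [2] and Mariconda [9] allowed slow growth everywhere, for data that are autonomous or satisfy a Lipschitz-type condition in $t$.

We go further in both directions, for vector-valued costs. To each $(t,y)$ we attach a cone $K(t,y)\supset C$ that records the directions in which growth fails; (0.3) is the case $K\equiv C$. We keep Olech's convexity, closedness and monotonicity assumptions. We assume that $K$ contains no line, that $K\cap X=C$, and that $Q+K\subset Q$ for almost all $t$. We also assume that trajectories with cost below a given vector are uniformly bounded. In this setting we prove the following.

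1. Optimal solutions exist in every class closed under uniform convergence, provided no rectifiable curve has a nontrivial singular motion of the state directed by $K$ (Theorem 1). No regularity in $t$ is needed. In particular, (0.3) may fail on any set that we call *thin*. Slender sets are thin, and so are sets such as $J_0\times(\text{von Koch curve})$, which are not slender.

2. A closed set is a permissible exceptional set, for all such problems and classes, if and only if it is thin (Theorems 1 and 2).

3. For end-point problems, growth may also fail on an arbitrary closed set. Near that set we require a linear lower bound, the possibility of rescaling velocities, and a gain from slowing down that outweighs the modulus of continuity $\mu$ in $t$ (Theorem 3). For costs that behave like $|u|-|u|^{1-\alpha}$, $0<\alpha<1$, it suffices that $\liminf_{\varepsilon\to0}\mu(\varepsilon)/\varepsilon^\alpha<\infty$. For every concave modulus violating this, we give a problem without a solution.

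In the existence theorems, $I(\Omega)+C$ is moreover closed, and every member of $\Omega$ is dominated by an optimal one.

Treating limits of trajectories as curves in space-time is an old device. It goes back to Tonelli and McShane (see [3, Chapter 14]) and, in control theory, to Rishel [11], Warga [14] and Bressan and Rampazzo [1]; see also [8]. In Section 1 we combine it with the support function argument of [10]. Section 2 treats orientor fields, and Section 3 returns to (0.1).

## 1. The compactness lemma

Let $Z=X\oplus Y$ be the orthogonal sum. We write $z=x+y$, and $\bar z\le z$ if $z-\bar z\in C$. The polar of a cone $A\subset Z$ is $A^\circ=\{d:\langle d,k\rangle\le0\text{ for all }k\in A\}$. The interval $J_0$ is nondegenerate. Consider the orientor field

$$\dot z\in Q(t,z),\qquad Q:J_0\times Z\to2^Z.\tag{1.1}$$

A *solution* is an absolutely continuous $z$ on an interval $J=[a,b]\subset J_0$, $a\le b$, satisfying (1.1) almost everywhere. Its cost is $I=x(b)-x(a)$.

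Fix coordinates. A *box* is a set $V=(T\cap J_0)\times W$, where $T$ is an open interval with rational ends and $W\subset Y$ is an open ball with rational centre and radius. Let $B_V$ be the convex cone of those $d\in C^\circ$ for which there is an integrable $\varphi$ such that, for $t$ outside a null set,

$$\langle d,q\rangle\le\varphi(t)\quad\text{whenever }(t,y)\in V,\ x\in X,\ q\in Q(t,x+y).$$

Put

$$B(t,y)=\bigcup_{V\ni(t,y)}B_V,\qquad K(t,y)=B(t,y)^\circ .$$

The union is directed, so $B(t,y)$ is convex. The cone $K(t,y)$ contains $C$. Since boxes are relatively open, $K$ has a closed graph.

Our standing assumptions are these.

**(H1)** For each $t$, the map $Q(t,\cdot)$ has a closed graph and convex, possibly empty, values, and $Q(t,z)+C\subset Q(t,z)$.

**(H2)** $Q(t,z)\subset Q(t,\bar z)$ if $\bar z\le z$.

**(H3)** Each $K(t,y)$ contains no line, and $K(t,y)\cap X=C$.

**(H4)** For almost all $t$, we have $Q(t,z)+K(t,y)\subset Q(t,z)$ for all $z$.

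Call $(V,d)$ a *test pair* if $d$ is a rational interior point of $B_V$. There are countably many test pairs. For each, some ball of radius $\rho>0$ about $d$ lies in the convex hull of finitely many points of $B_V$. Taking the maximum of their majorants, we obtain an integrable $\varphi\ge0$ such that, for $(t,y)\in V$,

$$\langle d,q\rangle+\rho|q|\le\varphi(t)\quad(q\in Q(t,x+y)),\qquad \langle d,k\rangle+\rho|k|\le0\quad(k\in K(t,y)).\tag{1.2}$$

The first inequality holds for $t$ outside a null set common to all test pairs. Also,

$$\text{each rational }d\in\operatorname{int}K(t,y)^\circ\text{ forms a test pair with some }V\ni(t,y).\tag{1.3}$$

Indeed, $\operatorname{int}K(t,y)^\circ=\operatorname{int}B(t,y)$, and the vertices of a small simplex around $d$ lie in a single $B_V$. By (H3), the vectors $d$ in (1.3) are dense in $K(t,y)^\circ$.

An *arc* is an absolutely continuous map $\gamma=(\tau,\zeta):[0,\ell]\to J_0\times Z$ with $\tau$ nondecreasing. We write $\zeta=\xi+\eta$, with $\xi\in X$ and $\eta\in Y$, and put

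$$N=\{s:\tau'(s)=0\},\qquad I(\gamma)=\xi(\ell)-\xi(0).$$

The arc is *over* a set $G\subset J_0\times Y$ at $s$ if $(\tau(s),\eta(s))\in G$. It is a *$K$-arc* if $\zeta'\in K(\tau,\eta)$ a.e. on $N$. A $K$-arc is a *generalized solution* if also $\zeta'\in\tau'Q(\tau,\zeta)$ a.e. outside $N$. The graph of a solution is a generalized solution.

We use standard facts about monotone absolutely continuous functions. The function $\tau$ maps $N$, and every null set, to a null set. We have $\tau'=0$ a.e. on the preimage of a null set. Finally, $\int\varphi(\tau)\tau'\,ds=\int\varphi\,dt$ over corresponding intervals, where the product is taken to be zero on $N$.

The *length* of an arc is $\int(\tau'+|\zeta'|)\,ds$. Reparametrization by length preserves the notions just defined. It gives a *normalized* arc, with $\tau'+|\zeta'|=1$ a.e. By (1.2), every generalized solution satisfies, for every test pair,

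$$\langle d,\zeta'\rangle+\rho|\zeta'|\le\varphi(\tau)\tau'\qquad\text{a.e. over }V.\tag{1.4}$$

**Lemma.** *Assume (H1)–(H4), and let $c\in X$ be such that*

$$\langle c,\zeta'\rangle<0\ \text{ a.e. on }\{\zeta'\ne0\},\ \text{ for every $K$-arc with constant }\tau.\tag{1.5}$$

*Let $\gamma_j$ be generalized solutions with $\xi_j(0)=0$, with $|\eta_j|\le r$, and with $\langle c,I(\gamma_j)\rangle$ bounded below. Then their lengths are bounded. If they are parametrized on $[0,1]$ proportionally to length, a subsequence converges uniformly to a generalized solution.*

The proof rests on the following closure property.

**Proposition 1.** *Assume (H1)–(H4). Let $\gamma_j$ be equi-Lipschitz arcs on $[0,1]$ which satisfy (1.4) for all test pairs and converge uniformly to $\gamma$. Then:*

1. *$\gamma$ is a $K$-arc;*
2. *if $\gamma$ is constant, the lengths of the $\gamma_j$ tend to zero;*
3. *if the $\gamma_j$ are generalized solutions, so is $\gamma$.*

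*Proof.* Let $(V,d)$ be a test pair, and suppose that $\gamma$ is over $V$ on $[s_1,s_2]$. The same is then true of $\gamma_j$ for large $j$. Integrating (1.4) and passing to the limit gives

$$\langle d,\zeta(s_2)-\zeta(s_1)\rangle\le\int_{s_1}^{s_2}\varphi(\tau)\tau'\,ds.$$

Hence $\langle d,\zeta'\rangle\le0$ at almost all $s\in N$ at which $\gamma$ is over $V$. There are countably many test pairs, so (1.3) gives assertion 1.

If $\gamma$ is constant, take a test pair whose box contains its projection. Then

$$\rho\int_0^1|\zeta_j'|\,ds\le\int_{\tau_j(0)}^{\tau_j(1)}\varphi\,dt-\langle d,\zeta_j(1)-\zeta_j(0)\rangle\to0,$$

which proves assertion 2.

We turn to assertion 3. For almost every $t\in(\tau(0),\tau(1))$, the set $\tau^{-1}(t)$ is a single point $s$, at which $\gamma$ is differentiable and $\tau'>0$. Put $z(t)=\zeta(s)$ and $q(t)=\zeta'(s)/\tau'(s)$. Define $z_j,q_j$ from $\gamma_j$ in the same way. These functions are measurable. For almost every such $t$ we have $q_j(t)\in Q(t,z_j(t))$ for all large $j$. Also $z_j(t)\to z(t)$, since the points $\tau_j^{-1}(t)$ can accumulate only at $s$. We must show that $q(t)\in Q(t,z(t))$ a.e.

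With $(V,d)$ and $[s_1,s_2]$ as before, the second inequality in (1.2) gives

$$\langle d,\zeta_j(s_2)-\zeta_j(s_1)\rangle\le\int_{\tau_j(s_1)}^{\tau_j(s_2)}\langle d,q_j(t)\rangle\,dt.$$

The integrands are at most $\varphi$. Put $m_d=\limsup_j\langle d,q_j\rangle$. By Fatou's lemma,

$$\langle d,\zeta(s_2)-\zeta(s_1)\rangle\le\int_{\tau(s_1)}^{\tau(s_2)}m_d\,dt.$$

In particular, $m_d$ is integrable on this interval. Differentiating, we find that for almost every $t$,

$$\langle d,q(t)\rangle\le m_d(t)\quad\text{for all test pairs with }(t,y(t))\in V.\tag{1.6}$$

Fix $t$ outside all the null sets mentioned, including those of (H4) and (1.2). Write $P=Q(t,z(t))$ and $K=K(t,y(t))$, and let $\sigma$ be the support function of $P$. Suppose $q(t)\notin P$. We claim that

$$\sigma(d)<\langle d,q(t)\rangle\quad\text{for some rational }d\in\operatorname{int}K^\circ.\tag{1.7}$$

This is clear if $P$ is empty. Otherwise some $d_0$ satisfies the strict inequality, and $d_0\in K^\circ$ by (H4). By (1.2), (1.3) and convexity, $\sigma$ is finite and continuous on $\operatorname{int}K^\circ$. By sublinearity, the strict inequality persists for $d_0+\delta d_1$, where $d_1\in\operatorname{int}K^\circ$ and $\delta>0$ is small. Rational approximation gives (1.7).

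Choose a box for this $d$ by (1.3). Along a subsequence, $\langle d,q_j(t)\rangle\to m_d(t)\ge\langle d,q(t)\rangle$. By (1.2), this subsequence of $q_j(t)$ is bounded. By (H1), it has a cluster point $p\in P$. Then $\langle d,p\rangle\ge\langle d,q(t)\rangle$, contrary to (1.7). ∎

*Proof of the lemma.* We claim that there is $\delta>0$ with the following property: every normalized generalized solution of length $1$, with $|\eta|\le r$ and $\tau(1)-\tau(0)\le\delta$, satisfies $\langle c,I\rangle\le-\delta$.

Otherwise, take a counterexample for each $\delta=1/n$ and translate it in $X$ so that $\xi(0)=0$. Translation preserves (1.4). By the Arzelà–Ascoli theorem and Proposition 1, a subsequence converges to a $K$-arc with constant $\tau$ and $\langle c,I\rangle\ge0$. By (1.5) this arc is constant, which contradicts assertion 2 of Proposition 1.

Now cut $\gamma_j$ into $n_j$ pieces of length $1$ and one shorter piece. At most $n_0=|J_0|/\delta$ pieces last longer than $\delta$. Each piece contributes at most $|c|$ to $\langle c,I\rangle$. Therefore

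$$\langle c,I(\gamma_j)\rangle\le-\delta(n_j-n_0)+|c|(n_0+1),$$

and the $n_j$ are bounded. The Arzelà–Ascoli theorem and Proposition 1 finish the proof. ∎

Call $k\in K(t,y)$ *minimal* if no other element of $K(t,y)$ is $\le k$. A generalized solution is *reduced* if $\zeta'$ is minimal a.e. on $N$.

**Proposition 2.** *Assume (H1)–(H4). Every generalized solution can be replaced by a reduced one with the same $\tau$, $\eta$, $\xi(0)$ and with smaller or equal cost. A reduced generalized solution with $\eta'=0$ a.e. on $N$ has the form $\zeta=z\circ\tau$, where $z$ is a solution of (1.1).*

*Proof.* For almost all $s\in N$, the set $A(s)=\{k\in K(\tau(s),\eta(s)):k\le\zeta'(s)\}$ is nonempty and closed. Over the box of a test pair, its elements satisfy

$$\rho|k|\le-\langle d,k\rangle\le-\langle d,\zeta'(s)\rangle.$$

Finitely many such boxes cover the projection of the arc. Hence $|k|\le M|\zeta'(s)|$ on $A(s)$, with a constant $M$.

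Fix $c\in X$ that is negative on $C\setminus\{0\}$. The map $A$ has compact values and a measurable graph. It therefore has a measurable selection $\kappa$ that maximizes $\langle c,\cdot\rangle$ on $A(s)$ [13, Chapter 14]. Each $\kappa(s)$ is minimal. Put

$$\tilde\zeta(s)=\zeta(s)-\int_{N\cap[0,s]}(\zeta'-\kappa).$$

Then $\tilde\zeta\le\zeta$, so $(\tau,\tilde\zeta)$ is a generalized solution by (H2). It is reduced.

By (H3), the only minimal vector lying in $X$ is $0$. In the second assertion we thus have $\zeta'=0$ a.e. on $N$. After normalization, $\tau'>0$ a.e. Then $\tau^{-1}$ is absolutely continuous, and $z=\zeta\circ\tau^{-1}$ is a solution. ∎

## 2. Existence for orientor fields

As in [10], we say that $(J_j,y_j)\to(J,y)$ *uniformly* if the ends of the intervals converge and the functions, extended continuously by constants, converge uniformly on $J_0$. We call a class $\Omega$ of solutions of (1.1) *admissible* if:

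(i) $x(a)=0$ for each member;

(ii) $\Omega$ contains every solution with $x(a)=0$ whose trajectory $(J,y)$ is a uniform limit of trajectories of members;

(iii) for each $p\in X$, the trajectories $y$ of members with $I\le p$ are uniformly bounded.

The conclusion we seek is:

**(P)** $I(\Omega)+C$ is closed, and for each $\omega_0\in\Omega$ there is an optimal $\omega^*\in\Omega$ with $I(\omega^*)\le I(\omega_0)$.

**Definition.** The field $K$ is *thin over* $G\subset J_0\times Y$ if $\eta'=0$ a.e. on $N$ for every $K$-arc lying over $G$. It is *thin* if this holds with $G=J_0\times Y$.

A set $S\subset J_0\times Y$ is *thin* if the following holds for every absolutely continuous curve $(\tau,\eta)$ with $\tau$ nondecreasing: if almost every point of

$$N^*=\{s:\tau'(s)=0,\ \eta'(s)\ne0\}$$

is mapped into $S$, then $N^*$ is null.

If $S$ is thin and $K=C$ on $G\setminus S$, then $K$ is thin over $G$.

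**Theorem 1.** *Assume (H1)–(H4), and let $K$ be thin. This holds in particular if $K=C$ outside a thin set. Then every admissible class has property (P).*

**Theorem 2.** *Let $S\subset J_0\times Y$ be closed and not thin, and let $X=\mathbb R$, $C=[0,\infty)$. There is a continuous function $L(t,y,u)\ge|u|$, convex in $u$, with the following properties. The field $Q(t,z)=\{(p,u):p\ge L(t,y,u)\}$ satisfies (H1)–(H4), and $K=C$ outside $S$. Some nonempty admissible class with uniformly bounded trajectories has no optimal element.*

For the third theorem, call a box $V$ *regular* if two conditions hold. First, over $V$ the field $Q=Q(t,y)$ is independent of $x$ and has a relatively closed graph. Second, there are $e\in C\setminus\{0\}$, a number $\lambda>0$, a nondecreasing $\mu\ge0$ with $\mu(0+)=0$, and positive numbers $\varepsilon_j\downarrow0$, such that for all $(t,y),(t',y)\in V$:

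**(R1)** if $q\in Q(t,y)$, then $q+\mu(|t-t'|)(1+|q|)e\in Q(t',y)$;

**(R2)** if $q\in Q(t,y)$, then $(1+\delta)q+Me\in Q(t,y)$ for some $\delta>0$ and $M\ge0$;

**(R3)** if $k\in K(t,y)$ is minimal, $|k|=1$ and $M>0$, then

$$k-\big(2\mu(\varepsilon_j)+M\varepsilon_j\big)e\in\lambda\varepsilon_j\,Q(t,y)\quad\text{for all large }j.$$

The constants in (R2) and the threshold for $j$ in (R3) need not be uniform. Condition (R1) bounds the price of a shift in time, and (R2) allows a motion to be speeded up slightly. Condition (R3) measures the gain from giving a little time to an instantaneous motion.

**Theorem 3.** *Assume (H1)–(H4). Let $F\subset J_0\times Y$ be a closed set such that:*

- *$K$ is thin over the complement of $F$;*
- *each point of $F$ lies in a regular box;*
- *some $c\in X$ is negative on $C\setminus\{0\}$ and on $K(t,y)\setminus\{0\}$ for all $(t,y)\in F$.*

*Let $\Gamma\subset(J_0\times Y)^2$ be closed, with $a<b$ on $\Gamma$. Let $\Omega$ consist of all solutions with $x(a)=0$ and $(a,y(a),b,y(b))\in\Gamma$. If $\Omega$ satisfies (iii), it has property (P).*

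**Remark 1.** The hypotheses of Theorem 1 of [10] give (H1)–(H4) with $K\equiv C$, which is thin, and the bounded admissible classes of that paper satisfy (i)–(iii). The estimate in the proof of Theorem 2 of [10] gives (iii) under either of its conditions (A), (B). Both results are thus cases of Theorem 1 in which the exceptional set is empty.

**Remark 2.** Let $0<\alpha<1$. Suppose there is $\delta>0$ such that every minimal unit vector $k$ over $V$ satisfies

$$k-\delta\varepsilon^\alpha e\in\varepsilon Q(t,y)\quad\text{for all small }\varepsilon>0.\tag{2.1}$$

Then (R3) holds provided

$$\liminf_{\varepsilon\to0}\mu(\varepsilon)/\varepsilon^\alpha<\infty.\tag{2.2}$$

Indeed, choose $\varepsilon_j$ with $\mu(\varepsilon_j)\le\Lambda\varepsilon_j^\alpha$, and then $\lambda$ with $\delta\lambda^\alpha>2\Lambda$. If instead $\mu$ is linear, it suffices that for each minimal unit $k$ and each $M$ we have $rk-Me\in Q(t,y)$ for large $r$.

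Before the proofs we give two propositions that help to verify the hypotheses. For $A\subset J_0$, let $S[A]$ be the projection of $S\cap(A\times Y)$ to $Y$. The set $S$ is *slender* [4] if, for each null set $A$, every coordinate projection of $S[A]$ is null.

**Proposition 3.** *A set $S$ is thin in each of the following cases:*

*(a) $S$ is slender;*

*(b) for each null set $A$, the set $S[A]$ meets every rectifiable curve in a set of zero length;*

*(c) $S$ is closed, lies in countably many hyperplanes $t=\mathrm{const}$, and contains no nonconstant rectifiable curve.*

*The field $K$ is thin in the following case:*

*(d) there are countably many $C^1$ functions $\psi_i(t,y)$ such that, for each $(t,y)$ and $k\in K(t,y)\setminus C$, some $i$ satisfies $\psi_i(t,y)=0$ and $\langle\nabla_y\psi_i(t,y),k\rangle\ne0$.*

*Proof.* Let $(\tau,\eta)$ map $N^*$ into $S$, after a null set has been removed. The set $A=\tau(N^*)$ is null, and $\eta(N^*)\subset S[A]$. In case (a), each coordinate of $\eta$ maps $N^*$ to a null set, so its derivative vanishes a.e. on $N^*$. In case (b), the area formula gives $\int_{N^*}|\eta'|=0$. In both cases $N^*$ is null.

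In case (c), parametrize the curve by length and suppose $|N^*|>0$. Then some $\tau^{-1}(t)$ is a nondegenerate interval. Almost all its points belong to $N^*$. Since $S$ is closed, the whole interval is mapped into $S$, a contradiction.

In case (d), take a $K$-arc. The derivative of $\psi_i(\tau,\eta)$ vanishes a.e. on the zero set of that function, and on $N$ it equals $\langle\nabla_y\psi_i,\zeta'\rangle$. Hence $\zeta'\in C$ a.e. on $N$. ∎

**Proposition 4.** *Assume (H1). Suppose that near $(t_0,y_0)$ the field is independent of $x$, has a closed graph in $(t,y,q)$, and all its values meet a fixed bounded set. If the asymptotic cone $R$ of $Q(t_0,y_0)$ contains no line, then $K(t_0,y_0)\subset R$.*

*Proof.* It suffices to show that each $d\in\operatorname{int}R^\circ$ lies in $B(t_0,y_0)$. Note that $d\in C^\circ$, because $C\subset R$. If $d\notin B(t_0,y_0)$, there are $(t_j,y_j)\to(t_0,y_0)$ and $q_j\in Q(t_j,y_j)$ with $\langle d,q_j\rangle\to\infty$. Choose bounded $p_j\in Q(t_j,y_j)$. Along a subsequence, $p_j\to p$ and $q_j/|q_j|\to k$. Convexity and closedness give $p+rk\in Q(t_0,y_0)$ for all $r\ge0$. Thus $k\in R\setminus\{0\}$ and $\langle d,k\rangle\ge0$, a contradiction. ∎

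*Common part of the proofs of Theorems 1 and 3.* In Theorem 1, put $F=\emptyset$ and take any $c\in X$ that is negative on $C\setminus\{0\}$. Along a $K$-arc with constant $\tau$, thinness and (H3) give $\zeta'\in C$ a.e. on the open set of parameters where the arc is not over $F$. So (1.5) holds in both theorems.

It is enough to prove that $I(\Omega)+C$ is closed. Indeed, the set $(I(\Omega)+C)\cap(I(\omega_0)-C)$ is bounded, by (iii), the lemma, and the fact that $C$ contains no line. If it is closed, $\langle c,\cdot\rangle$ attains a maximum on it. A maximum point is the cost of an optimal element.

Suppose then that $\omega_j\in\Omega$ and $I(\omega_j)\le p_j\to p$. Since $C$ has interior in $X$, the $p_j$ have a common upper bound. Hence $|y_j|\le r$ for some $r$, and $\langle c,I(\omega_j)\rangle$ is bounded below. By the lemma we may assume that the reparametrized graphs $\gamma_j$ converge uniformly to a generalized solution $\gamma$ with

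$$\xi(0)=0,\qquad|\eta|\le r,\qquad I(\gamma)\le p.\tag{2.3}$$

It remains to find a member of $\Omega$ with cost $\le p$.

*Proof of Theorem 1.* Reduce $\gamma$. By thinness and Proposition 2, we obtain a solution $z=x+y$ with $x(a)=0$, cost $\le p$, and $\eta=y\circ\tau$. Extend $y$ by constants. For $t=\tau_j(s)$,

$$|y_j(t)-y(t)|\le|\eta_j(s)-\eta(s)|+|y(\tau(s))-y(\tau_j(s))|.$$

The right side tends to zero uniformly in $s$, and the ends of the intervals converge. Thus $(J_j,y_j)\to(J,y)$ uniformly, and the solution belongs to $\Omega$ by (ii). ∎

*Proof of Theorem 3.* Consider all generalized solutions that satisfy (2.3) and have their ends in $\Gamma$. There is at least one. By the lemma, one of them maximizes $\langle c,I\rangle$. By Proposition 2 we may take it reduced, and we normalize it. Call it $\gamma$. If $|N|=0$, it is the graph of a member of $\Omega$, and we are done. We assume $|N|>0$ and construct a better arc.

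*Step 1: choice of an interval.* Since $\gamma$ is reduced and normalized, $\eta'\ne0$ a.e. on $N$. By thinness, $\gamma$ is therefore over $F$ at almost every point of $N$. The complement of $N$ has positive measure, because $a<b$.

Apply the Lebesgue density theorem to $N$ and to its complement, and slide an interval from one density point to the other. For each small $h$ this gives an interval $T$ of length $h$ with $|N\cap T|=3h/4$. Along a sequence $h\to0$, these intervals shrink to a point. At that point $\gamma$ is over $F$, since $F$ is closed. Take a regular box $V$ there, with its data $e,\lambda,\mu,\varepsilon_j$. Fix one of the intervals, $T=[s_1,s_2]$, such that $\gamma$ is over $V$ on $T$ and $\lambda h\le1$.

*Step 2: a set from which time can be taken.* Write $q=\zeta'/\tau'$ on $T\setminus N$, and put

$$P_n=\{s\in T:\ \tau'\ge1/n,\ (1+1/n)q+ne\in Q(\tau,\eta)\}.$$

These sets are measurable, since the graph of $Q$ is closed over $V$. By (R2) and (H1) they cover almost all of $T\setminus N$. Fix $n$ with $|P_n|>0$. By convexity, $(1+\delta)q+\delta n^2e\in Q(\tau,\eta)$ a.e. on $P_n$ for $0\le\delta\le1/n$. Taking $\delta=\theta/(\tau'-\theta)$, we get

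$$\zeta'+n^2\theta e\in(\tau'-\theta)Q(\tau,\eta)\quad\text{a.e. on }P_n,\qquad0\le\theta\le\tfrac1{2n^2}.\tag{2.4}$$

*Step 3: redistribution of time.* Put $G_i=2\mu(\varepsilon_i)+2\lambda n^2\varepsilon_i$, so that $G_i\downarrow0$. Given $j$, for almost every $s\in N\cap T$ let $i(s)$ be the least $i\ge j$ such that

$$\zeta'(s)-G_ie\in\lambda\varepsilon_iQ(\tau(s),\eta(s)).$$

This index exists by (R3), and it is measurable in $s$. Again by (R3), the measure of $N_j=\{s\in N\cap T:i(s)=j\}$ tends to $3h/4$ as $j\to\infty$. Define $\theta$ by

$$\theta|P_n|=\int_{N\cap T}\lambda\varepsilon_{i(s)}\,ds,\qquad\text{so that}\quad\theta|P_n|\le\lambda h\varepsilon_j\le\varepsilon_j.$$

On $T$ put

$$(w,v)=\begin{cases}(\lambda\varepsilon_{i(s)},\ \zeta'-G_{i(s)}e)&\text{on }N\cap T,\\ (\tau'-\theta,\ \zeta'+n^2\theta e)&\text{on }P_n,\\ (\tau',\ \zeta')&\text{elsewhere.}\end{cases}$$

Fix $j$ so large that $\theta\le1/(2n^2)$, $|N_j|\ge2h/3$, and $w+|v|\le5/4$ a.e. Then $w>0$ and, by (2.4), $v\in wQ(\tau,\eta)$ a.e. on $T$.

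Starting from $\gamma(s_1)$, define $(\tilde\tau,\tilde\zeta)$ on $T$ by

$$\tilde\tau'=w,\qquad\tilde\zeta'=v+\tfrac54\mu(\varepsilon_j)e.$$

The component $\eta$ is unchanged. We have $\tilde\tau(s_2)=\tau(s_2)$ and $|\tilde\tau-\tau|\le\theta|P_n|\le\varepsilon_j$. Since $\tilde\tau$ is monotone and $V$ is a box, the new arc is over $V$. Now (R1) and (H1) give $\tilde\zeta'\in\tilde\tau'Q(\tilde\tau,\eta)$ a.e. on $T$.

*Step 4: comparison of costs.* We have $\tilde\zeta(s_2)=\zeta(s_2)-\beta e$, where

$$\beta\ge\tfrac23hG_j-\lambda n^2h\varepsilon_j-\tfrac54h\mu(\varepsilon_j)=h\Big(\tfrac1{12}\mu(\varepsilon_j)+\tfrac13\lambda n^2\varepsilon_j\Big)>0.$$

Complete the new arc by $\gamma$ before $s_1$ and by $(\tau,\zeta-\beta e)$ after $s_2$. By (H2) it is a generalized solution. It satisfies (2.3), has its ends in $\Gamma$, and has cost $I(\gamma)-\beta e$. Since $\langle c,e\rangle<0$, this contradicts the choice of $\gamma$. ∎

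*Proof of Theorem 2.* We may take $J_0=[0,1]$. There is a curve $(\tau,\eta)$ with $|N^*|>0$ that maps almost all of $N^*$ into $S$. Prolong it with $\eta$ constant and reparametrize it, so that it is Lipschitz on $[0,1]$ with $\tau(0)=0$ and $\tau(1)=1$.

The function $2|\eta'|/\tau'$ is integrable for the measure $\tau'ds$. By the de la Vallée Poussin theorem, there is a convex nondecreasing $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$, $\Theta(r)/r\to\infty$ and

$$\int_{\{\tau'>0\}}\tau'\,\Theta(2|\eta'|/\tau')\,ds<\infty.$$

Replacing $\Theta'(r)$ by $\min(\Theta'(r),r)$, we may assume $\Theta(r)\le r^2$. Put

$$L(t,y,u)=|u|+\Delta(t,y)\Theta(|u|),\qquad\Delta=\min(1,\operatorname{dist}(\cdot,S)).$$

Proposition 4 shows that (H3) and (H4) hold and that $K=C$ outside $S$. Conditions (H1) and (H2) are clear. Write $\mathcal L(y)=\int_0^1L(t,y,\dot y)\,dt$.

For $n\ge2$, let $\tau_n(s)=(1-1/n)\tau(s)+s/n$ and $y_n=\eta\circ\tau_n^{-1}$. Each $y_n$ is Lipschitz, and

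$$\mathcal L(y_n)=\int_0^1\Big(|\eta'|+\Delta(\tau_n,\eta)\,\tau_n'\,\Theta(|\eta'|/\tau_n')\Big)ds.$$

We bound the second term of the integrand. Where $\tau'>0$, it is at most $\frac12\tau'\Theta(2|\eta'|/\tau')$, because $\tau_n'\ge\tau'/2$ and $w\mapsto w\Theta(|\eta'|/w)$ is nonincreasing. Almost everywhere on $N^*$ we have $\Delta(\tau_n,\eta)\le1/n$ and $\tau_n'=1/n$, so the term is at most $|\eta'|^2$. Elsewhere it vanishes a.e. Hence $M=\sup_n\mathcal L(y_n)$ is finite.

No subsequence of $y_n$ converges uniformly to an absolutely continuous function $y$. Otherwise $\eta=y\circ\tau$, which forces $|N^*|=0$.

Choose Lipschitz functions $w_n:[0,1]\to Y$ with $|w_n|\le1/n$ and $|\dot w_n|=1$ a.e. The continuous function $\sigma\mapsto\mathcal L(y_n+\sigma w_n)$ is at most $M$ at $\sigma=0$, and it is always at least $\sigma-M$. So there is $\sigma_n\in[0,2M+1]$ such that $\tilde y_n=y_n+\sigma_nw_n$ satisfies $\mathcal L(\tilde y_n)=M+1/n$. Note that $\tilde y_n-y_n\to0$ uniformly.

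Let $\Omega$ consist of the solutions on $[0,1]$ with $x(0)=0$ whose trajectory is one of the $\tilde y_n$. These trajectories are uniformly bounded. Condition (ii) holds because no subsequence of $\tilde y_n$ has an absolutely continuous uniform limit. Finally, $I(\Omega)=(M,\infty)$ has no minimal point. ∎

**Example 1.** Let $\Sigma\subset Y$ be a nonempty closed set that meets every rectifiable curve in zero length, for instance the von Koch curve in the plane. Put

$$L(t,y,u)=|u|+b(t)\operatorname{dist}(y,\Sigma)\,|u|^2+W(t,y).$$

Here $b>0$ is measurable with $1/b$ integrable, and $W\ge0$ is measurable in $t$ and continuous in $y$. Let $Q$ be the epigraph of $L$ in $u$.

For $|p|\le1$ we have $\langle p,u\rangle-L\le0$. For any $p$ and $y\notin\Sigma$, the same expression is at most $|p|^2/(4b(t)\operatorname{dist}(y,\Sigma))$. So $K=C$ off $J_0\times\Sigma$. On that set, $K$ lies in $\{(x,v):x\ge|v|\}$, which is the asymptotic cone of $Q$ there. By Proposition 3(b) and Theorem 1, every fixed-end problem with a trajectory of finite cost has a solution.

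Condition (0.3) fails here. For the Koch curve the exceptional set is not slender in any linear coordinates, since its projections contain intervals. Proposition 3(c) gives thin sets that are not slender even when $Y=\mathbb R$: take $\{t_0\}\times D$, with $D$ a Cantor set of positive measure.

**Example 2.** We show that (2.2) is exact. Let $0<\alpha<1$. Let $\mu$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\mu(0)=0$ and $\mu(\varepsilon)/\varepsilon^\alpha\to\infty$ as $\varepsilon\to0$. There is a continuous nonincreasing $M:(0,\infty)\to[0,\infty)$ with

$$h\mu(\varepsilon/2)+M(h)\varepsilon/2>\varepsilon^\alpha\qquad(h>0,\ 0<\varepsilon\le1).\tag{2.5}$$

Indeed, the first term suffices for $\varepsilon<\varepsilon(h)$, with some positive nondecreasing $\varepsilon(h)$, and we take $M(h)\ge2\varepsilon(h)^{\alpha-1}$.

Minimize $\int_0^1L\,dt$ subject to $\dot y=u\ge0$, $y(0)=-1$, $y(1)=1$, where

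$$L(t,y,u)=\begin{cases}2u-u^{1-\alpha},&y\le0,\\ 2u+\mu(|t-y|)u+M(y)(u-1)_++(u-1)_+^2,&y>0.\end{cases}$$

This function is lower semicontinuous. Let $F=\{y\le0\}$. By Proposition 4, $K=C$ off $F$ and $K\subset\{(x,v):x\ge2v\ge0\}$ on $F$. Equality holds on $F$, because $Q$ is constant there. Conditions (R1), (R2) and (2.1) hold with $e=1$. Thus, apart from (2.2), all the assumptions used in Theorem 3 and Remark 2 are satisfied.

Take any trajectory, and let $\varepsilon>0$ be the last time at which $y=0$. By Hölder's inequality, $\int_0^\varepsilon u^{1-\alpha}dt\le\varepsilon^\alpha$. The lag $t-y(t)$ equals $\varepsilon$ at time $\varepsilon$ and vanishes at time $1$. Let $t_1>\varepsilon$ be the first later time at which it equals $\varepsilon/2$, and put $h=y(t_1)>0$. On $[\varepsilon,t_1]$ the lag is at least $\varepsilon/2$, while $\int u=h$ and $\int(u-1)=\varepsilon/2$. By (2.5), the cost is at least

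$$4-\varepsilon^\alpha+h\mu(\varepsilon/2)+M(h)\varepsilon/2>4.$$

Now consider the trajectory that rises linearly to $0$ in time $\varepsilon$, continues with slope $1$ to $y=1/2$, and ends with slope $1/(1-2\varepsilon)$. Its cost is at most $4+\mu(\varepsilon)+O(\varepsilon)$. So the infimum is $4$, and it is not attained.

## 3. Existence for control systems

Let the control $u$ range in a Euclidean space $E$. Assume that $f$ and $g$ are measurable in $t$ and continuous in $(y,u)$, and that $U$ has a closed graph. A solution of (0.1) is a triple $(J,y,u)$ satisfying (0.1) a.e., with $y$ absolutely continuous, $u$ measurable and the integrand of (0.2) integrable. Put

$$Q(t,y)=\{g(t,y,u)+f(t,y,u):u\in U(t,y)\}+C\subset Z.$$

**Theorem 4.** *Let this field satisfy (H1), (H3) and (H4). Let $\Omega$ be a class of solutions of (0.1) satisfying (iii). Then $\Omega$ has property (P) in each of the following cases:*

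*(a) $K$ is thin, and $\Omega$ contains every solution whose trajectory is a uniform limit of trajectories of its members;*

*(b) $Q$ and $\Gamma$ satisfy the hypotheses of Theorem 3, and $\Omega$ consists of all solutions with ends in $\Gamma$.*

*Proof.* We use the following selection result [10, Section 3]. Let $H:J\times E\to Z$ be measurable in $t$ and continuous in $u$, and let $W:J\to2^E$ have a closed graph. If $q$ is measurable and $q(t)\in H(t,W(t))+C$ a.e., then there is a measurable $u$ with $u(t)\in W(t)$ and $H(t,u(t))\le q(t)$ a.e.

Let $z=x+y$ solve (1.1). Apply this result with $q=\dot z$, $H=(g+f)(t,y(t),u)$ and $W=U(t,y(t))$. We obtain a control with $\dot y=f$ and $g\le\dot x$. Over the box of a test pair, (1.2) gives

$$\rho|g+f|\le\varphi-\langle d,g+f\rangle\le\varphi-\langle d,\dot z\rangle.$$

Finitely many such boxes cover the trajectory, so $g$ is integrable along it. Thus every solution of (1.1) yields a solution of (0.1) with the same trajectory and with smaller or equal cost. Conversely, a solution of (0.1) yields one of (1.1) with the same cost, on putting $x(t)=\int_a^tg$.

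Let $\bar\Omega$ consist of the solutions of (1.1) with $x(a)=0$ whose trajectory is that of a member of $\Omega$. The two constructions show that $\bar\Omega$ satisfies the hypotheses of Theorem 1 in case (a), and those of Theorem 3 in case (b). They also give

$$I(\Omega)\subset I(\bar\Omega)\subset I(\Omega)+C.$$

Hence (P) passes from $\bar\Omega$ to $\Omega$. ∎

In the calculus of variations the hypotheses can be read from the integrand. Let $X=\mathbb R^m$ with the coordinate order, and let $\dot y=u\in Y$. Let the components $g_i$ be finite, nonnegative, lower semicontinuous, and convex in $u$. Assume that $g(t,y,0)$ is locally bounded, and that $\sum_ig_i\ge\delta_0|u|-M_0$ with $\delta_0>0$. Put

$$g^\infty(t,y,v)=\lim_{r\to\infty}g(t,y,rv)/r\in[0,\infty]^m.$$

Call $v\ne0$ a *slow direction* at $(t,y)$ if all components of $g^\infty(t,y,v)$ are finite.

**Corollary.** *Under these assumptions, suppose that slow directions occur only at points of $S\cup F$, where $S$ is thin and $F$ is closed. Suppose that near each point of $F$ there are constants $\Lambda,\delta>0$ and $0<\alpha<1$ such that*

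$$|g(t,y,u)-g(t',y,u)|\le\Lambda|t-t'|^\alpha\big(1+|u|+|g(t,y,u)|\big)\tag{3.1}$$

*and, for all $i$ and all slow directions with $|v|^2+|g^\infty(t,y,v)|^2=1$,*

$$g_i(t,y,rv)\le r\,g_i^\infty(t,y,v)-\delta r^{1-\alpha}\quad\text{for }r\ge r_0(t,y,v).\tag{3.2}$$

*Then the class of trajectories of finite cost with prescribed $a<b$, $y(a)$ and $y(b)$ has property (P).*

*Proof.* Take $Q(t,y)=\{(x,u):x\ge g(t,y,u)\}$, $e=(1,\dots,1)$ and $c=-e$. The asymptotic cone of $Q$ is $R=\{(x,v):x\ge g^\infty(t,y,v)\}$. The vector $c$ is negative on $R\setminus\{0\}$, and $R\cap X=C$. Proposition 4 gives $K\subset R$. So (H1)–(H4) hold, and $K=C$ outside $S\cup F$. The lower bound on $\sum g_i$ gives (iii).

Near a point of $F$, (3.1) gives (R1) with $\mu(\varepsilon)=2\Lambda\varepsilon^\alpha$. Condition (R2) holds because $g$ is finite.

We check that $K=R$ there. Let $k\in R(t,y)$, $q\in Q(t,y)$ and $d\in B(t,y)$. For almost all $t'$ near $t$, the function $\langle d,\cdot\rangle$ is bounded above on $Q(t',y)$. Apply (R1) to $q+rk$, divide by $r$, and let $r\to\infty$. This gives $\langle d,k+\mu(|t-t'|)|k|e\rangle\le0$. Letting $t'\to t$, we conclude that $k\in K(t,y)$.

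The minimal unit vectors are therefore the pairs $(g^\infty(t,y,v),v)$ appearing in (3.2), and (3.2) is (2.1). By Remark 2, Theorem 3 applies. The costs of the solutions of (1.1) with a given trajectory are exactly the vectors $\ge\int g$, so (P) follows. ∎

For instance, the corollary applies with $F=J_0\times Y$ to

$$g_i(t,y,u)=a_i(t,y)(1+|u|)-(1+|u|)^{1-\alpha},\qquad0<\alpha<1.$$

Here the $a_i\ge2$ are bounded and lower semicontinuous, and $\alpha$-Hölder in $t$ uniformly in $y$.

**Remark 3.** We end by comparing these results with the closest earlier ones.

For a scalar cost, (H3) corresponds to the local linear lower bound imposed on the exceptional set in [4], with an integrable function in place of a constant. Condition (H4) takes over the part played there by Cesari's property (Q). Slenderness is sufficient but not necessary, whereas thinness is exact for closed sets. This exactness refers to all fields and all admissible classes. A particular problem whose exceptional set is not thin may still have a solution, as Theorem 3 shows.

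Improving a trajectory by redistributing time is also the method of [2] and [9]. In Theorem 3 the redistribution is confined to a short piece of a generalized solution, which is what permits Hölder dependence on $t$ at the limiting exponent. Theorem 3 does not contain the results of [6] and [9]. Those include growth conditions that depend on the boundary data, and they yield Lipschitz minimizers, which we do not claim.

The relation between the Hölder exponent and the rate of growth appears, for state-independent integrands, in the work of Fußangel, Priyasad and Stephan [7]. They consider scalar integrands of linear growth, $C^2$ in $u$, whose Hessian is bounded below by a multiple of $(1+|u|)^{-\nu}$. In one dimension they prove interior Sobolev regularity of relaxed minimizers for $\nu<1+\alpha$, and they give a counterexample for $\nu>1+\alpha$. For scalar $u$, the integrand displayed above has $\nu=1+\alpha$ at infinity. Our corollary needs no ellipticity, and it admits vector costs and discontinuous dependence on the state.
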